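\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{{\lceil d/2\rceil}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}{Proposition}[subsection]

\begin{document}

\title{Sharp Sample Size Thresholds for Proportional-Edge\\ Proximity Catch Digraph Classifiers on Separated Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how much class imbalance is tolerated by the cover classifiers that Manukyan and Ceyhan built from proportional-edge proximity catch digraphs (PE-PCDs). We consider two classes in $\R^d$, $d\ge2$, with densities and disjoint compact supports, and let both sample sizes $n_0$ and $n_1$ tend to infinity. The error on class $0$ tends to zero for all such pairs with bounded densities if and only if $n_0/n_1^{(d-1)/(d+1)}\to\infty$. It tends to zero for all such pairs, bounded or not, if and only if $\liminf n_0/n_1^{\hd}>0$. When $n_0$ is of smaller order than the respective threshold, we construct a fixed pair on which this error tends to one and almost every training point of class $0$ is a prototype, whatever the expansion parameter. In particular, the consistency theorem of their 2017 report is false for every $d\ge3$: on one separated pair, the risk tends to the prior probability of class $0$, whatever that prior is in $(0,1)$. The matching upper bound for bounded densities rests on a geometric theorem. For $n$ points from any bounded density with compact support, the expected number of Delaunay cells of diameter at least a fixed $\delta>0$ is $O(n^{(d-1)/(d+1)})$. For composite covers with a fixed radius parameter, we also show that a polynomial threshold remains when the Delaunay tessellation is replaced by any other triangulation of the sample.
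\end{abstract}

\noindent{\small {\it Keywords:} Class cover problem, Class imbalance, Consistency, Delaunay tessellation, Domination, Lower bound, Prototype selection}

\section{Introduction}\label{sec:intro}

A class cover classifier represents each class by a union of convex regions, one for each prototype, and assigns a new point to the class whose cover is nearest. In class cover catch digraphs (CCCDs) the regions are balls (Priebe et al., 2001, 2003), and the resulting classifiers perform well on imbalanced data (Manukyan and Ceyhan, 2016). In proportional-edge proximity catch digraphs (PE-PCDs) the regions of one class are simplices inside the Delaunay cells of the other class (Ceyhan and Priebe, 2005). In fixed dimension this makes an exact minimum set of prototypes computable in polynomial time.

Manukyan and Ceyhan (2017) extended PE-PCDs to all of $\R^d$ and used them to define standard and composite cover classifiers. Three of their findings concern us. The number of prototypes of class $0$ is $O(n_1^{\hd})$, where $n_1$ is the size of the other class (their Theorem 3.3.4). The classifiers are stated to be consistent for continuous class distributions whose supports are a positive distance apart (their Theorem 5.5.1). In simulations, the classifiers are robust to class imbalance. A journal version appeared as Manukyan and Ceyhan (2020); the definitions and statements that we refer to are those of the 2017 report.

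We ask how far these findings extend. The difficulty is that a proximity region never leaves its Delaunay cell. More points of class $1$ cut the support of class $0$ into more cells, and each cell needs its own point of class $0$. Ceyhan (2009) noted, in the context of spatial tests, that the target sample should be much larger than the non-target sample. We find exactly how large it must be for classification. The table below describes the worst case over classes with densities and disjoint compact supports, for fixed $d\ge2$ and $n_0,n_1\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
 & bounded densities & arbitrary densities\\ \hline
expected number of prototypes of class $0$ & $O(n_1^{(d-1)/(d+1)})$ & $o(n_1^{\hd})$\\
error on class $0$ always tends to $0$ iff & $n_0/n_1^{(d-1)/(d+1)}\to\infty$ & $\liminf n_0/n_1^{\hd}>0$\\ \hline
\end{tabular}
\end{center}

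\noindent Neither bound in the first row can be lowered. Below the first threshold, the error on the minority class can tend to one even when both classes are uniform on finitely many balls. For $d\ge3$ the second condition cannot hold for both classes at once, and we obtain a counterexample to the consistency theorem of the report. We prove that theorem, for compactly supported densities, when $d=2$ or the densities are bounded. By comparison, the nearest neighbor rule has vanishing error on all these pairs, however the two sample sizes grow.

The closest geometric work is the following. Point sets with $n^{\hd}$ Delaunay cells are classical (Klee, 1980), as is the quadratic example on two skew segments in $\R^3$; see Erickson (2003), and Amenta et al.\ (2012) for samples of polyhedra. Our second example starts from skew segments. We thicken them to a single density that forces small cells at every large sample size. For upper bounds, Dwyer (1991) proved that uniform points in a ball have $O(n)$ Delaunay cells in expectation. The exponent $(d-1)/(d+1)$ is known for the faces of the convex hull of uniform points in a convex body (B\'ar\'any, 1989), and for its vertices under any bounded density with compact support (Brunel, 2017). We prove it for the long Delaunay cells, and for the hull facets, under any such density. A count of vertices does not give this when $d\ge3$, since the number of cells can be superlinear in the number of their vertices.

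Section~\ref{sec:tess} contains the geometric results. In Section~\ref{sec:pcd} we recall PE-PCD covers, build the examples and count prototypes. Section~\ref{sec:class} gives the lower bounds on the error, the thresholds, and the result for other triangulations. Section~\ref{sec:disc} is a discussion, and the bound on long cells is proved in the Appendix.

\section{Tessellations in $\R^d$ and Auxiliary Tools}\label{sec:tess}

Throughout, $d\ge2$ is fixed and
$$\alpha:=\frac{d-1}{d+1}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $d$, unless we say otherwise. Sample sizes are at least $d+2$. We write $s(F)$ for the support of a distribution $F$ and $C_H(\Y)$ for the convex hull of a set $\Y$.

\subsection{Delaunay Cells and Outer Simplices}

Let $\Y\subset\R^d$ be finite and in general position, as a sample from a density almost surely is. A \emph{Delaunay cell} is a $d$-simplex with vertices in $\Y$ whose open circumball contains no point of $\Y$. The cells tile $C_H(\Y)$. For a facet of $C_H(\Y)$, take the cone over the facet with apex at the mean of the hull vertices. The part of this cone beyond the facet is an \emph{outer simplex}. We call cells and outer simplices \emph{pieces}; together they tile $\R^d$. We use two standard facts.

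\begin{enumerate}
\item[\textbf{F1}] A set of $N$ points in general position has at most $CN^{\hd}$ Delaunay cells and hull facets (McMullen, 1970; Seidel, 1995).
\item[\textbf{F2}] Draw $m$ independent points from a distribution $P$, and consider a family of sets of Vapnik--Chervonenkis (VC) dimension at most $v$. Let $\Gamma_m$ be the supremum of $P(A)$ over the members $A$ containing none of the points. Then $\E\Gamma_m\le C_v\log(m+2)/(m+1)$, and $\Gamma_m\le C_v(\log m)/m$ with probability tending to one (Blumer et al., 1989).
\end{enumerate}

\subsection{The Number of Long Cells}

Let $K_\delta(\Y)$ be the number of Delaunay cells of diameter at least $\delta$ plus the number of facets of $C_H(\Y)$. A cell containing a point at distance at least $\delta$ from $\Y$ has diameter at least $\delta$. So at most $K_\delta(\Y)$ pieces contain such a point. Call $z$ \emph{exposed} by $\Y$ if it lies in a closed ball of radius $\delta/2$ whose interior misses $\Y$. It is enough that $z$ lies in a larger such ball, or in such a half-space.

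\begin{proposition}\label{prop:exposed}
Let $\Y$ be a sample of size $n$ from a distribution $F$ with a density, and fix $\delta>0$. Let $\eta_n(F)$ be the probability that an independent $Z\sim F$ is exposed by $\Y$. Then $\eta_n(F)\to0$ and $\E K_\delta(\Y)=o(n^{\hd})$.
\end{proposition}

\pf Cover $\R^d\setminus\{0\}$ by finitely many open cones, in each of which any two vectors make an angle of at most $\pi/3$. Intersect them with the open ball of radius $\delta/2$ and move their apex to $z$. Suppose that $z$ lies in a closed ball of radius $\delta/2$. By the law of cosines, the interior of that ball contains a truncated cone that points to its center (every truncated cone, if $z$ is the center). So if $z$ is exposed, one of the truncated cones misses $\Y$. If $f$ is the density, then $F$-almost every $z$ is a Lebesgue density point of $\{f>0\}$, and at such a point all the truncated cones have positive $F$-measure. Dominated convergence gives $\eta_n(F)\to0$.

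Let $N$ be the number of points of $\Y$ that are exposed by the remaining points, so that $\E N=n\eta_{n-1}(F)=o(n)$. Every cell or facet counted by $K_\delta$ has its vertices among these $N$ points, and is a cell or facet of this subset. By \textbf{F1}, $K_\delta\le CN^{\hd}\le Cn^{\hd-1}N$. $\blacksquare$

\medskip
For a bounded density the count is sublinear in every dimension. No lower bound on the density and no regularity of the support is needed.

\begin{theorem}\label{thm:long}
Let $\Y$ be a sample of size $n$ from a density that is at most $M$ and vanishes outside the unit ball. Then, for $0<\delta\le2$,
$$\E K_\delta(\Y)\le C\,(Mn)^{\alpha}\,\delta^{-2d/(d+1)}.$$
\end{theorem}

\noindent The proof is in the Appendix.

\subsection{Two Distributions with Thin Cells}\label{sec:models}

For $1\le l\le d-1$, write $\R^d=\R^{d-l}\oplus\R^l$ and $k=d-l+1$. Let $p_1,\dots,p_k$ be unit vectors that form a regular simplex centered at the origin of the first summand. Let $e_1,\dots,e_l$ be an orthonormal basis of the second. We define a distribution $G$ and a function $\phi$ in two ways.

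\begin{description}
\item[Model A:] Here $l=d-1$, so $k=2$ and $p_2=-p_1$. For a parameter $\zeta\in(0,1]$, let $G$ be uniform on the union of the two shells $\{x:1-\zeta\le|x-2p_i|\le1\}$. These are two unit balls when $\zeta=1$. Put $\phi(\eps)=\eps^{d+1}/\zeta$.

\item[Model B:] Here $l=\hd$, so $k$ is $l$ or $l+1$. In the second case put $e_k=0$. Let $T$ be a random variable in $(0,1]$ with $P(T\le t)>0$ for all $t>0$. Let $G$ be the law of
$$p_J+\xi e_J+T(p_J+W/2),$$
where $J$, $\xi$ and $W$ are uniform on $\{1,\dots,k\}$, on $[-1,1]$ and on the unit ball of $\R^d$, and the four variables are independent. Put $\phi(\eps)=\eps\,P(T\le\eps^2)$.
\end{description}

Model B consists of mutually orthogonal segments (and a point, if $d$ is even), each thickened only on the side facing away from the origin. It has a density, because given $(J,\xi,T)$ it is uniform on a ball. In both models $s(G)\subset\{1\le|x|\le4\}$, and $C_H(s(G))$ contains a ball about the origin whose radius depends only on $d$. Also $\phi(u\eps)\ge u\phi(\eps)$ for $u\ge1$.

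\begin{proposition}\label{prop:thin}
There is a closed ball $U$ about the origin, of radius at most $1/2$ and depending only on $d$, that lies in the interior of $C_H(s(G))$ and has the following property. Let $F=\frac1{d+2}G+\frac{d+1}{d+2}G'$, where $G'$ has a density and $s(G')\subset\{20\le|x|\le D\}$. For a sample of size $n$ from $F$, let $V_n(z)$ be the largest volume of a Delaunay cell containing $z$, or $0$ if there is none. If $\eps_n\to0$ and $n\phi(\eps_n)\ge1$ for large $n$, then
$$\sup_{z\in U}\E V_n(z)\le C\eps_n^{\,l}\qquad\text{for all large }n.$$
The constant $C$ depends on $d$ and $D$, but not on $\zeta$ or the law of $T$.
\end{proposition}

\pf We first find a sphere that touches $s(G)$ in $k$ points whose convex hull contains $z$. We then show that a cell containing $z$ stays near the affine span of these points.

\emph{Step 1: the sphere.} Write $z=z'+z''$ according to the two summands. For $z$ near $0$ we define a center $o$, a radius $\varrho$, points $z_1,\dots,z_k$ with $|z_i-o|=\varrho$, and weights $\lambda_i$ with sum $1$ such that $z=\sum\lambda_iz_i$. We also define vectors $v_1,\dots,v_l$ of length at most $1$, with $v_j$ tangent to the sphere at a point $z_{i(j)}$.

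In Model A put $\gamma=(1-|z''|^2)^{1/2}$ and
$$z_i=(2-\gamma)p_i+z'',\qquad o=2z''/\gamma,\qquad\varrho=2/\gamma-1.$$
The weights are determined by $z'=(2-\gamma)\sum\lambda_ip_i$. The unit vector $N_i=z_i-2p_i$ equals $(o-z_i)/\varrho$, so the sphere touches the $i$th shell from outside at $z_i$. Let $i(j)=1$, and let $v_j$ be the projection of $e_j$ onto $N_1^\perp$.

In Model B determine the weights by $z'=\sum\lambda_ip_i$. Put $s_i=(z''\cdot e_i)/\lambda_i$, $z_i=p_i+s_ie_i$ and $o=o'+\sum s_ie_i$. Here $o'\in\R^{d-l}$ is the unique vector for which $2o'\cdot p_i+s_i^2$ does not depend on $i$. Then $|z_i-o|$ does not depend on $i$, and $z_i-o$ is orthogonal to $e_i$. Let $i(j)=j$ and $v_j=e_j$.

All these quantities are continuous in $z$. At $z=0$ we have $o=0$, $\varrho=1$, $z_i=p_i$, $\lambda_i=1/k$ and $v_j=e_j$. So we can choose $U$, depending only on $d$, such that for $z\in U$ we have $|o|\le1$, $\varrho\le2$, $\lambda_i\ge1/(2k)$ and $|z_i-o-p_i|\le1/4$, and in Model B also $|s_i|\le1/2$. We can further require that the $z_i$ are affinely independent for all $z\in U$ and that
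\begin{equation}\label{eq:span}
\max_i b\cdot(z_i-z)+\max_j|b\cdot v_j|\ge c|b|\qquad\text{for all }b\in\R^d.
\end{equation}

Let $\Pi(x)=|x-o|^2-\varrho^2$, and let $A$ be the affine span of the $z_i$, which has dimension $d-l$. For each $i$,
\begin{equation}\label{eq:power}
\Pi(x)=|x-z_i|^2+2(x-z_i)\cdot(z_i-o).
\end{equation}
The last term is nonnegative on the $i$th part of $s(G)$. In Model A this follows from the tangency. In Model B it holds because $e_i\perp z_i-o$ and $(p_i+W/2)\cdot(z_i-o)\ge\frac12-\frac32\cdot\frac14>0$. For $|x|\ge20$ we have $\Pi(x)\ge(|x|-1)^2-4\ge|x-z|^2/2$. Therefore
\begin{equation}\label{eq:growth}
\Pi(x)\ge\tfrac12\dist(x,A)^2\qquad\text{for all }x\in s(F).
\end{equation}

\emph{Step 2: sample points near the sphere.} Let $\beta\in(0,1]$ be a constant, fixed in Step 3. For each of the $k+2l$ points $a$ of the form $z_i$ or $z_{i(j)}\pm\eps v_j$, put
$$Q(a)=\{x:|x-a|\le\beta\eps,\ \Pi(x)\le24\eps^2\}.$$
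We claim that
\begin{equation}\label{eq:mass}
G(Q(a))\ge c_\beta\,\phi(\eps)\qquad\text{for }0<\eps\le\eps_0,
\end{equation}
where $c_\beta$ depends only on $d$ and $\beta$, while $\eps_0\le1$ may also depend on $\zeta$. Let $z_i$ be the point to which $a$ is attached.

In Model A consider $x=a+y-\tau N_i$ with $y\perp N_i$, $|y|\le\beta\eps/2$ and $4\eps^2\le\tau\le5\eps^2$. Then $(1-\tau)^2\le|x-2p_i|^2\le(1-\tau)^2+4\eps^2\le1$. So for small $\eps$ the point $x$ lies in the shell, and $|x-a|\le\beta\eps$. By (\ref{eq:power}), $\Pi(x)\le4\eps^2+2\varrho\tau\le24\eps^2$. These points fill a volume $c_\beta\eps^{d+1}$, and the density of $G$ on the shells is at least $c/\zeta$.

In Model B write $a=z_i+\sigma\eps e_i$ with $\sigma\in\{0,\pm1\}$. Consider the event that $J=i$, $|\xi-s_i-\sigma\eps|\le\beta\eps/2$ and $T\le\eps^2$. For small $\eps$ it has probability $c_\beta\phi(\eps)$, and the resulting point $x$ satisfies $|x-a|\le\beta\eps$. By (\ref{eq:power}), $\Pi(x)\le4\eps^2+6\eps^2$. This proves (\ref{eq:mass}).

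\emph{Step 3: the cell is thin.} Suppose that every $Q(a)$ contains a sample point, and let $\mathfrak S$ be a Delaunay cell containing $z$. Its open circumball is $\{\Pi<\Lambda\}$ for some affine function $\Lambda(x)=\Lambda(z)+b\cdot(x-z)$. Thus $\Lambda\le\Pi$ on the sample, with equality at the vertices of $\mathfrak S$. As $z$ is a convex combination of these vertices, (\ref{eq:growth}) gives $\Lambda(z)\ge0$. The sample point in $Q(a)$ gives
$$\Lambda(z)+b\cdot(a-z)\le B:=24\eps^2+\beta\eps|b|.$$
Take $a=z_i$, and use $\sum\lambda_i(z_i-z)=0$ and $\lambda_i\ge1/(2k)$. This gives $\Lambda(z)\le B$ and $-2kB\le b\cdot(z_i-z)\le B$. The remaining points $a$ then give $\eps|b\cdot v_j|\le(2k+1)B$. By (\ref{eq:span}), $c\eps|b|\le(2k+2)B$. Fix $\beta$, depending only on $d$, with $(2k+2)\beta\le c/2$. It follows that $|b|\le C\eps$ and $B\le C\eps^2$.

Let $y$ be a vertex of $\mathfrak S$ and $h=\dist(y,A)$. The projection of $y$ onto $A$ is an affine combination of the $z_i$ with coefficients bounded in terms of $d$ and $D$. So
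$$h^2/2\le\Pi(y)=\Lambda(y)\le C\eps^2+C\eps h,$$
and $h\le C\eps$. The cell lies within $C\eps$ of the $(d-l)$-dimensional flat $A$ and within $D$ of the origin. Hence $\vol(\mathfrak S)\le C\eps^l$.

Finally take $\eps=u\eps_n$ with $1\le u\le\eps_0/\eps_n$. Then $n\phi(\eps)\ge u$, so by (\ref{eq:mass})
$$P\big(V_n(z)>C(u\eps_n)^l\big)\le(k+2l)e^{-cu}.$$
Since $V_n(z)\le C$, integration gives $\E V_n(z)\le C\eps_n^l+Ce^{-c\eps_0/\eps_n}$. The second term is $o(\eps_n^l)$. $\blacksquare$

\section{Proximity Regions and PCD Covers}\label{sec:pcd}

Call a pair of distributions $(F_0,F_1)$ \emph{admissible} if both have densities and their supports are compact and disjoint. From now on $\delta>0$ is the distance between the supports. The training data are independent samples $\X_0$ and $\X_1$, of sizes $n_0$ and $n_1$, from $F_0$ and $F_1$.

\subsection{Standard and Composite Covers}

We recall the construction of Manukyan and Ceyhan (2017). We take regions to be closed, which almost surely changes neither the digraphs nor the label of a new point. Let $r\ge1$ and $x\in\X_j$. Suppose that $x$ lies in a Delaunay cell $\mathfrak S$ of $\X_{1-j}$, and that $w^{(i)}(x)$ is the largest of its barycentric coordinates. Its proportional-edge region is
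$$\N_{PE}(x,r)=\big\{y\in\mathfrak S:1-w^{(i)}(y)\le r\,(1-w^{(i)}(x))\big\},$$
a homothetic copy of $\mathfrak S$ at the $i$th vertex. If $x$ lies in an outer simplex, $\N_{PE}(x,r)$ consists of the points of that piece whose distance from the hyperplane of its facet is at most $r$ times that of $x$.

For $\theta\in(0,1]$, the spherical region $\N_S(x,\theta)$ is the ball about $x$ of radius $\theta u+(1-\theta)u'$. Here $u=\dist(x,\X_{1-j})$, and $u'$ is the largest distance below $u$ from $x$ to a point of $\X_j$.

A catch digraph has an arc from $x$ to $y$ when $y$ lies in the region of $x$. A set of vertices is \emph{dominating} if its regions contain all vertices. The \emph{standard cover} $C_j$ is the union of the regions $\N_{PE}(x,r)$ over a minimum dominating set $S_j\subset\X_j$, whose members are the \emph{prototypes}. The \emph{composite cover} treats $\X_j\cap C_H(\X_{1-j})$ in the same way and covers the remaining points separately by spherical regions. Those prototypes are chosen greedily, each among the points not yet covered. They are therefore at least $\delta$ apart, and their number is bounded in terms of $d$, $\delta$ and the diameter of $s(F_j)$.

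Except in Section~\ref{sec:other}, every result below holds for both covers, for all $r\ge1$ and $\theta\in(0,1]$, and for any way of breaking ties. The parameters may be chosen from the data.

\subsection{The Two Families of Examples}\label{sec:examples}

Let $G$ and $U$ be as in Section~\ref{sec:models}. Let $q_0,\dots,q_d$ be the vertices of a regular simplex with center $0$ and circumradius $R$; its inradius is $R/d$. Fix $R\ge24$, depending only on $d$, so large that every simplex with one vertex in each ball $q_i+U$ has the following two properties.
\begin{enumerate}
\item[\textbf{R1}] It contains the ball of radius $R/(2d)$ about its centroid.
\item[\textbf{R2}] Every $x$ with $|x|\le4$ has all its barycentric coordinates in $(0,1/2]$.
\end{enumerate}
Let $F_0$ be uniform on $\bigcup_i(q_i+U)$. Let $F_1$ be the equal mixture of $G$ and its $d+1$ translates by the $q_i$. This pair is admissible, with $\delta\ge1/2$. The translates of $G$ will make the regions of class $0$ thin, and the central copy will give class $1$ one large region.

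Proposition~\ref{prop:thin} applies around each $q_i$, with $D=2R+4$. So if $V(z)$ is the largest volume of a cell of $\X_1$ containing $z$, then for large $n_1$
\begin{equation}\label{eq:V}
\sup_{z\in s(F_0)}\E V(z)\le C\,v(n_1),\qquad\text{where }v(n):=\eps_n^{\,l}.
\end{equation}
We use two choices of $G$ and $\eps_n$.

\begin{description}
\item[Pair A($\zeta$):] Take Model A and $\eps_n=(\zeta/n)^{1/(d+1)}$. Then $v(n)=(\zeta/n)^\alpha$. Both densities are bounded. For $\zeta=1$, each class is uniform on a finite union of balls.

\item[Pair B($\omega$):] Let $\omega(n)\ge1$ tend to infinity, however slowly. Take Model B. Put $\omega'_n=\min\{\omega(n)^{1/l},\sqrt n\}$ and $\eps_n=\omega'_n/n$, and let
$$P(T\le t)=\sup\{1/\omega'_n:\eps_n^2\le t\}\qquad(0<t<1).$$
The right side is a positive, nondecreasing, right-continuous step function that tends to $0$ as $t\to0$. So it defines a law on $(0,1]$. We have $n\phi(\eps_n)\ge1$ and $v(n)\le\omega(n)/n^{\hd}$.
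\end{description}

\subsection{Minimum Dominating Sets}

\begin{theorem}\label{thm:proto}
Let $n_1\to\infty$.
\begin{enumerate}
\item[(a)] For every admissible pair, $\E|S_0|=o(n_1^{\hd})$. If $F_1$ has a bounded density, then $\E|S_0|=O(n_1^\alpha)$. Both bounds are uniform in $n_0$.
\item[(b)] For large $n_1$, we have $\E|S_0|\ge c\min\{n_0,n_1^\alpha\}$ for Pair A(1), and $\E|S_0|\ge c\min\{n_0,n_1^{\hd}/\omega(n_1)\}$ for Pair B($\omega$). For either pair, $\E|S_0|/n_0\to1$ if $n_0v(n_1)\to0$.
\end{enumerate}
\end{theorem}

\pf (a) The regions at one vertex of a cell are nested, and so are the regions in an outer simplex. So each piece has at most $d+1$ proportional-edge prototypes, as Manukyan and Ceyhan (2017) showed. Hence $|S_0|\le(d+1)K_\delta(\X_1)+O(1)$. Apply Proposition~\ref{prop:exposed} and, after rescaling, Theorem~\ref{thm:long}.

(b) Every cell of $\X_1$ that contains a point of $\X_0$ contains a prototype. The compact set $s(F_0)$ lies in the interior of $C_H(s(F_1))$, so it lies in $C_H(\X_1)$ with probability $1-o(1)$. Consider the first $m\le n_0$ points of $\X_0$. The density of $F_0$ is at most $C$. By (\ref{eq:V}), each of these points lies in a cell containing none of the other $m-1$ with probability at least $1-o(1)-Cmv(n_1)$. So
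$$\E|S_0|\ge m\big(1-o(1)-Cmv(n_1)\big).$$
Take $m=\min\{n_0,\lfloor1/(2Cv(n_1))\rfloor\}$. $\blacksquare$

\medskip
Pair A(1) also shows that the exponent of $n$ in Theorem~\ref{thm:long} cannot be lowered.

\section{Classification with PCDs}\label{sec:class}

\subsection{Cover Classifiers}

For a convex region $H$ with center $x_H$, the convex distance from $z$ to $H$ is
$$\rho(z,H)=\inf\{t>0:z\in x_H+t(H-x_H)\}.$$
The center of a simplex is its centroid, and a ball has its usual center. For a region in an outer simplex any interior point may be used. Let $\rho(z,C_j)$ be the minimum of $\rho(z,H)$ over the regions of $C_j$. The \emph{cover classifier} $g_C$ returns $1$ if $\rho(z,C_1)<\rho(z,C_0)$, and $0$ otherwise. In particular it returns $j$ on $C_j\setminus C_{1-j}$. We shall also use
\begin{equation}\label{eq:dilate}
\vol\{z:\rho(z,H)\le t\}=t^d\vol(H).
\end{equation}
The error on class $j$ is $L_j=P(g_C(Z_j)\ne j)$. Here $Z_j\sim F_j$ is independent of the training data, and the probability is over both.

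\subsection{A Lower Bound on the Error}

\begin{theorem}\label{thm:lower}
As $\min\{n_0,n_1\}\to\infty$,
\begin{align*}
L_0&\ge1-C\,\zeta^\alpha\,n_0/n_1^{\alpha}-o(1)&&\text{for Pair A($\zeta$)},\\
L_0&\ge1-C\,\omega(n_1)\,n_0/n_1^{\hd}-o(1)&&\text{for Pair B($\omega$)}.
\end{align*}
The constant $C$ depends only on $d$, and the $o(1)$ terms do not depend on $r$ or $\theta$.
\end{theorem}

\pf Let $\mathcal E$ be the event that $s(F_0)\subset C_H(\X_1)$, that every ball $q_i+U$ contains a point of $\X_0$, and that some $x\in\X_1$ has $|x|\le4$. Then $P(\mathcal E)\to1$. Assume that $\mathcal E$ occurs.

By \textbf{R2}, the point $x$ lies in $C_H(\X_0)$, so almost surely it is interior to a Delaunay cell $\mathfrak S$ of $\X_0$. A point of the convex hull of $d$ of the balls $q_i+U$ is a convex combination of one point from each. By \textbf{R2}, $x$ is not such a point. Hence $\mathfrak S$ has one vertex in each of the $d+1$ balls.

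Some region $H$ of $C_1$ contains $x$ and is a homothetic copy of $\mathfrak S$ at a vertex, say the $i$th. Its ratio is at least $1-w^{(i)}(x)\ge1/2$. By \textbf{R1}, $H$ contains the ball of radius $R/(4d)$ about its centroid. Every point of $s(F_0)$ is within $2R+1\le3R$ of that centroid. Therefore
$$\rho(z,C_1)\le12d\qquad\text{for all }z\in s(F_0).$$

So $Z_0$ is classified correctly only if $\rho(Z_0,C_0)\le12d$. On $\mathcal E$, every region of $C_0$ lies in the cell of $\X_1$ that contains its prototype. By (\ref{eq:dilate}), the set $\{z:\rho(z,C_0)\le12d\}$ has volume at most $(12d)^d\sum_{y\in\X_0}V(y)$. The density of $F_0$ is at most $C$, and $\X_0$ is independent of $\X_1$. So (\ref{eq:V}) gives $1-L_0\le P(\mathcal E^c)+Cn_0v(n_1)$. $\blacksquare$

\subsection{Consistency Analysis}

The next proposition shows that the error is small as soon as the points of class $0$ far outnumber the pieces meeting their support. Let $\psi(t)=t\log(1+1/t)$. This function is increasing and concave on $(0,\infty)$, and $\psi(t)\to0$ as $t\to0$.

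\begin{proposition}\label{prop:upper}
For every admissible pair there is a constant $C'$ such that
$$L_0\le C\,\psi\!\left(\frac{\E K_\delta(\X_1)}{n_0+1}\right)+\eta_{n_0}(F_0)+C'\,\frac{\log n_0}{n_0}.$$
The same holds with the classes interchanged.
\end{proposition}

\pf An error requires $Z_0\in C_1$ or $Z_0\notin C_0$. If $Z_0\in C_1$, there are three cases. It lies in a cell of $\X_0$ that contains a point of $\X_1$, and such a cell has circumradius at least $\delta/2$. Or it lies in an outer simplex of $\X_0$. Or it lies in a ball of radius at least $\delta$ whose interior misses $\X_0$. In each case $Z_0$ is exposed by $\X_0$. So $P(Z_0\in C_1)\le\eta_{n_0}(F_0)$.

To bound $P(Z_0\notin C_0)$, condition on $\X_1$ and consider the standard cover. At most $K=K_\delta(\X_1)$ pieces have positive $F_0$-measure. Take one of measure $p$, and let $m\sim\mathrm{Bin}(n_0,p)$ be the number of points of $\X_0$ in it. Its uncovered part contains none of these points, and is the intersection of the piece with at most $d+1$ half-spaces. Such sets have VC dimension bounded in terms of $d$. By \textbf{F2}, the expected $F_0$-measure of the uncovered part is at most
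$$Cp\,\E\frac{\log(m+2)}{m+1}=\frac{C}{n_0+1}\,\E\log(m'+1)\le\frac{C\log(1+(n_0+1)p)}{n_0+1},$$
where $m'\sim\mathrm{Bin}(n_0+1,p)$. By concavity of the logarithm, the sum over the pieces is at most $C\psi(K/(n_0+1))$. Now average over $\X_1$ and apply Jensen's inequality.

For the composite cover the same argument applies inside $C_H(\X_1)$. Outside it, the uncovered set lies in the complement of $C_H(\X_1)$ and of a bounded number of balls, and this complement contains no point of $\X_0$. A second use of \textbf{F2} gives the last term. $\blacksquare$

\begin{theorem}\label{thm:threshold}
Let $d\ge2$, let $n_1=n\to\infty$ and let $n_0=n_0(n)\to\infty$.
\begin{enumerate}
\item[(a)] $L_0\to0$ for every admissible pair with bounded densities if and only if $n_0/n^{(d-1)/(d+1)}\to\infty$. If $n_0=o(n^{(d-1)/(d+1)})$, then $L_0\to1$ for Pair A(1).
\item[(b)] $L_0\to0$ for every admissible pair if and only if $\liminf n_0/n^{\hd}>0$. If $n_0=o(n^{\hd})$, then $L_0\to1$ for Pair B($\omega$) with a suitable $\omega$.
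\end{enumerate}
In both of the examples with $L_0\to1$, also $\E|S_0|/n_0\to1$.
\end{theorem}

\pf Under the stated conditions $\E K_\delta(\X_1)/n_0\to0$, by Theorem~\ref{thm:long} in case (a) and by Proposition~\ref{prop:exposed} in case (b). So Proposition~\ref{prop:upper} gives sufficiency.

If the condition in (a) fails, then $n_0\le Bn^\alpha$ along a subsequence, for some $B$. Choose $\zeta$ with $CB\zeta^\alpha\le1/2$, where $C$ is the constant of Theorem~\ref{thm:lower}. Then $\limsup L_0\ge1/2$ for Pair A($\zeta$). If $n_0=o(n^\alpha)$, that theorem gives $L_0\to1$ with $\zeta=1$.

If the condition in (b) fails, then $n_0/n^{\hd}\to0$ along a subsequence, which is the whole sequence when $n_0=o(n^{\hd})$. Put $\omega(n)=\max\{1,(n^{\hd}/n_0)^{1/2}\}$ on the subsequence and $\omega(n)=n$ elsewhere. By Theorem~\ref{thm:lower}, $L_0\to1$ along the subsequence. The last assertion follows from Theorem~\ref{thm:proto}(b). $\blacksquare$

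\medskip
We now turn to the sampling scheme of Theorem 5.5.1 in Manukyan and Ceyhan (2017). There the training set consists of independent labeled points, each from class $0$ with probability $\pi_0$. The risk $L(g_C)$ is the probability of misclassifying a further such point.

\begin{theorem}\label{thm:priors}
Let the size of the training set tend to infinity, with $\pi_0\in(0,1)$ fixed.
\begin{enumerate}
\item[(a)] If the pair is admissible, and either $d=2$ or both densities are bounded, then $L(g_C)\to0$.
\item[(b)] For every $d\ge3$ there is an admissible pair such that $L(g_C)\to\pi_0$ for every $\pi_0\in(0,1)$, although the Bayes risk is $0$.
\end{enumerate}
\end{theorem}

\pf Condition on the labels. Almost surely $n_0,n_1\to\infty$ and $n_0/n_1\to\pi_0/(1-\pi_0)$. By dominated convergence, it is enough to find the limits of $L_0$ and $L_1$ along such sequences. In (a), $\E K_\delta(\X_j)=o(n_j)$ for both $j$, by Proposition~\ref{prop:exposed} or Theorem~\ref{thm:long}. So Proposition~\ref{prop:upper} gives $L_0,L_1\to0$. In (b), take Pair B($\omega$) with $\omega(n)=\log(n+2)$. Since $\hd\ge2$, Theorem~\ref{thm:lower} gives $L_0\to1$. Since $F_0$ has a bounded density, Theorem~\ref{thm:long} and Proposition~\ref{prop:upper} give $L_1\to0$. $\blacksquare$

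\medskip
Part (b) contradicts that theorem. Its proof relies on Proposition 5.5.1 of the report, according to which a class cover eventually fills the support of its class. The argument there does not account for the dependence of the proximity map on the other sample, which grows at the same time. In our example the regions shrink faster than they accumulate, and the proof of Theorem~\ref{thm:lower} shows that $F_0(C_0)\to0$ in probability.

\subsection{Other Triangulations}\label{sec:other}

Proportional-edge regions can be defined in any triangulation with vertex set $\X_{1-j}$. One might hope to avoid thin cells by choosing the triangulation after seeing both samples. The next theorem limits what this can achieve. Put
$$\kappa=\frac{\lfloor d/2\rfloor}{2\lfloor d/2\rfloor+1}\ \ge\ \frac13.$$

\begin{theorem}\label{thm:any}
Let $F_1$ be uniform on the two unit balls centered at $(\pm2,0,\dots,0)$, and let $F_0$ be uniform on the ball of radius $1/2$ about the origin. With probability tending to one as $n_1\to\infty$, every $d$-simplex with vertices in $\X_1$ and no point of $\X_1$ in its interior has volume at most $C(\log n_1/n_1)^\kappa$. Consequently, for the composite cover with fixed $\theta$, any $r$ and any data-dependent triangulations, $L_0\to1$ whenever $n_0=o((n_1/\log n_1)^\kappa)$.
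\end{theorem}

\pf Put $t=\log n_1/n_1$. By \textbf{F2}, with probability tending to one, every such simplex meets the two balls in volume at most $Ct$. Consider one of volume $V$. If all its vertices lie in one ball, then $V\le Ct$. Otherwise it has $i\ge1$ vertices $x_1,\dots,x_i$ in the first ball and $j=d+1-i\ge1$ in the second. Let $a$ and $b$ be the diameters of these two groups. By Hadamard's inequality,
\begin{equation}\label{eq:had}
V\le Ca^{i-1}b^{j-1},
\end{equation}
where a factor with exponent zero is read as $1$.

Suppose $i\ge2$. Write a uniform point of the simplex as $(1-\tau)\sum\lambda_sx_s+\tau y$, with $y$ in the convex hull of the second group. Then $\lambda$ is uniform on the standard simplex, and $\tau\sim\mathrm{Beta}(j,i)$ is independent of it. Let $o$ be the center of the first ball. If all $\lambda_s\ge1/(2i)$, then
$$\Big|\sum_s\lambda_sx_s-o\Big|^2=\sum_s\lambda_s|x_s-o|^2-\sum_{s<s'}\lambda_s\lambda_{s'}|x_s-x_{s'}|^2\le1-\frac{a^2}{4i^2}.$$
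If also $\tau\le a^2/(48i^2)$, the point lies in the first ball, because the simplex has diameter at most $6$. These conditions hold with probability at least $ca^{2j}$. So $Va^{2j}\le Ct$. In the same way $Vb^{2i}\le Ct$ if $j\ge2$. With (\ref{eq:had}) we get
$$V\le C(t/V)^\gamma,\qquad\gamma=\frac{i-1}{2j}+\frac{j-1}{2i}=\frac{d(d+1)}{2ij}-1.$$
Thus $V\le Ct^{1-2ij/(d(d+1))}\le Ct^\kappa$, since $ij\le\lfloor(d+1)^2/4\rfloor$.

All of $\X_1$ lies outside $C_H(\X_0)$. So one region of $C_1$ is a ball of radius at least $\theta/2$ with center of norm at most $3$, and $\rho(z,C_1)\le7/\theta$ on $s(F_0)$. With probability tending to one, $s(F_0)\subset C_H(\X_1)$ and every region of $C_0$ has volume at most $Ct^\kappa$. By (\ref{eq:dilate}), $1-L_0\le C\theta^{-d}n_0t^\kappa+o(1)$. $\blacksquare$

\medskip
For $d=2$ we have $\kappa=\alpha=1/3$. So for composite covers in the plane, no choice of triangulation improves the threshold of Theorem~\ref{thm:threshold}(a) by more than a logarithmic factor.

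\section{Summary and Discussion}\label{sec:disc}

A PE-PCD cover must pay for every piece into which the other class cuts its support. For separated classes with compact supports, the worst-case number of pieces has order $n_1^{(d-1)/(d+1)}$ for bounded densities, and comes arbitrarily close to $n_1^{\hd}$ for general densities. These orders govern both the number of prototypes and the sample size needed for a vanishing error, and no tuning of $r$ or $\theta$ changes them. The results are asymptotic, and they do not conflict with the simulations of Manukyan and Ceyhan (2017), which use bounded densities and moderate imbalance.

The failure occurs at points that lie in neither cover, where convex distances to thin and to thick regions are compared. The hybrid classifiers of the report pass such points to a second classifier. By the first paragraph of the proof of Proposition~\ref{prop:upper}, their error on class $j$ exceeds that of the second classifier by at most $\eta_{n_j}(F_j)$. So on admissible pairs they have no threshold of their own.

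Manukyan and Ceyhan (2017) close by suggesting rectangular partitions, and our results support this suggestion. Consider the maximal dyadic cubes of side at most $1$ that miss $\X_1$. If such a cube has side less than $1$ and meets $s(F_0)$, its parent meets both supports and so has diameter at least $\delta$. The number of these cubes that meet $s(F_0)$ is therefore bounded independently of $n_1$. By Theorem~\ref{thm:any}, no triangulation of the sample has this property in general. For $d\ge3$ we do not know the best exponent attainable by a triangulation under bounded densities; our bounds place it between $\kappa$ and $\alpha$.

\section{Appendix}

\subsection{A Moment Inequality}

Part (a) of the next proposition is standard. Part (b) is where the curvature of the sphere is used.

\begin{proposition}\label{prop:moment}
Let $Y,Y'$ be independent with law $\nu$ on $\R^k$, and let their covariance matrix $\Sigma$ be nonsingular. Constants depend only on $k$.
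\begin{enumerate}
\item[(a)] If $\nu$ has Lebesgue density at most $B$, then $1\le CB^2\det\Sigma$.
\item[(b)] Suppose that $k\ge2$ and that $\nu$ lies on a sphere of radius $\varrho$, with density at most $B/\varrho$ with respect to surface measure. Then $\E|Y-Y'|^4\le CB^2\det\Sigma$.
\end{enumerate}
\end{proposition}

\pf Put $Q(x)=(x-\E Y)^T\Sigma^{-1}(x-\E Y)$, so that $\E Q(Y)=k$. The ellipsoid $A=\{Q\le2k\}$ has volume $C\sqrt{\det\Sigma}$, and $\nu(A)\ge1/2$ by Markov's inequality. This proves (a).

For (b), let $S$ be the sphere and $\sigma$ its surface measure, and fix $y\in S$. The segments from $y$ to the points $x\in A\cap S$ meet only at $y$. The distance from $y$ to the tangent hyperplane at $x$ is $|x-y|^2/(2\varrho)$. So the union of the segments has volume
$$\frac1k\int_{A\cap S}\frac{|x-y|^2}{2\varrho}\,d\sigma(x)\ \ge\ \frac1{2kB}\int_A|x-y|^2\,d\nu(x)\ \ge\ \frac{|y-b|^2}{4kB},$$
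where $b=\E[Y\mid Y\in A]$. This union lies in the convex hull of $A\cup\{y\}$. Mapping $A$ affinely to a ball shows that this hull has volume at most $C(1+Q(y))^{1/2}\sqrt{\det\Sigma}$. Hence $|y-b|^4\le CB^2(1+Q(y))\det\Sigma$. Integrate over $y\sim\nu$ and use $\E|Y-Y'|^4\le16\,\E|Y-b|^4$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:long}}

\emph{Reduction to convex hulls.} Inverse stereographic projection from $\R^d$ to the unit sphere $\Sp^d\subset\R^{d+1}$ maps balls to caps. So it takes the vertices of a Delaunay cell to the vertices of a facet of the convex hull of the projected sample. On the unit ball it changes distances and densities by bounded factors. After adjusting $M$ and $\delta$ by constants, it is enough to treat two problems. In each, we draw $n$ independent points from a law $\mu$ on $\R^{k+1}$, and $N$ counts certain facets of their convex hull.
\begin{enumerate}
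\item[(I)] Here $k=d-1$, $\mu$ has Lebesgue density at most $M$ on a ball of radius $2$, and $N$ counts all facets. We show that $\E N\le C(Mn)^\alpha$.
\item[(II)] Here $k=d$, $\mu$ has density at most $M$ on $\Sp^k$, and $N$ counts the facets of diameter at least $\delta$. We show that $\E N\le C(Mn)^\alpha\delta^{-2d/(d+1)}$.
\end{enumerate}
For fixed $n$, $\E N$ is continuous in $\mu$ for the total variation distance. At the cost of doubling $M$, we may therefore assume that the density is smooth. We may also assume that it is positive exactly on the open ball of radius $2$ about $0$ in (I), and on all of $\Sp^k$ in (II).

\medskip
\emph{An integral formula.} Let $X\sim\mu$. For $u\in\Sp^k$ and $0<t<1$, define $s=s(u,t)$ by $P(u\cdot X\ge s)=t$. Let $m=m(u,t)>0$ be the density of $u\cdot X$ at $s$. Let $\nu$ be the conditional law of $X$ given $u\cdot X=s$, and let $\Sigma$ be its covariance, a positive definite operator on $u^\perp$. If $f$ is the density of $\mu$, then $m\nu=f\chi_{u,s}$. In (I), $\chi_{u,s}$ is Lebesgue measure on the hyperplane $\{u\cdot x=s\}$. In (II), the hyperplane cuts $\Sp^k$ in a sphere of radius $\varrho=\sqrt{1-s^2}$, and $\chi_{u,s}$ is $1/\varrho$ times the surface measure of that sphere. So Proposition~\ref{prop:moment} applies to $\nu$ with $B=M/m$.

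Let $\Delta$ be the $k$-dimensional volume of the simplex with vertices $x_0,\dots,x_k$. The Blaschke--Petkantschin formula states that, for measurable $g\ge0$,
$$\int g\,dx_0\cdots dx_k=\frac{k!}2\int_{\Sp^k}\int_\R\int g\,\Delta\;d\chi_{u,s}^{\,k+1}\,ds\,du.$$
On the left, each $dx_i$ is Lebesgue measure in (I) (Schneider and Weil, 2008, Theorem 7.2.7), and surface measure on $\Sp^k$ in (II) (Miles, 1971; Z\"ahle, 1990). A set of $k+1$ sample points spans a facet when all other points lie on one side of its hyperplane. The two sides correspond to $(u,s)$ and $(-u,-s)$, and $|dt|=m\,|ds|$. Therefore
\begin{equation}\label{eq:BP}
\E N=k!\binom n{k+1}\int_0^1(1-t)^{n-k-1}\int_{\Sp^k}\Phi(u,t)\,du\,dt,\qquad\Phi=m^k\int_{\mathcal L}\Delta\,d\nu^{k+1}.
\end{equation}
Here $\mathcal L$ consists of all tuples in (I), and of the tuples of diameter at least $\delta$ in (II). Expanding the squared determinant gives the classical identity $\int\Delta^2d\nu^{k+1}=\frac{k+1}{k!}\det\Sigma$. With $q=\nu^{k+1}(\mathcal L)$, the Cauchy--Schwarz inequality yields
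\begin{equation}\label{eq:CS}
\Phi\le Cm^k(q\det\Sigma)^{1/2}.
\end{equation}

\medskip
\emph{Two curvature integrals.} Put $H=(m/t)\Sigma$, an operator on $u^\perp$. We claim that, for every $t$,
\begin{equation}\label{eq:curv}
\int_{\Sp^k}\det H\,du\le C\qquad\text{and}\qquad\int_{\Sp^k}\tr H\,du\le C.
\end{equation}
Consider the convex body
$$\mathcal B_t=\big\{t^{-1}\E[Xg(X)]:0\le g\le1,\ \E g(X)=t\big\},$$
which lies in the ball of radius $2$. It is the zonoid trimmed region of Koshevoy and Mosler (1997), and the weighted Ulam floating body of Huang et al.\ (2019). We show that $H$ is the Hessian of its support function $h$. This is a weighted form of Dupin's theorem on the surface of centers of buoyancy; Huang et al.\ (2019) make a closely related computation.

Extend $s(u,t)$ to all $u\ne0$ by the same definition, and put $b(u)=t^{-1}\E[X;\,u\cdot X\ge s(u,t)]$. The indicator of this half-space maximizes $\E[(u\cdot X)g(X)]$ among the allowed $g$, so $h(u)=u\cdot b(u)$. For smooth $g$, the function $\E[g(X);\,u\cdot X\ge s]$ is smooth near each of our hyperplanes. Its derivative in $s$ is $-m\int g\,d\nu$, and its gradient in $u$ is $m\int g(x)\,x\,d\nu$. Taking $g=1$, the implicit function theorem gives $\nabla_us=\bar x:=\int x\,d\nu$. Taking the coordinate functions for $g$ then gives
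$$Db=\frac mt\Big(\int xx^T\,d\nu-\bar x\bar x^T\Big).$$
This symmetric matrix annihilates $u$ and equals $H$ on $u^\perp$. So $\nabla h=b$, and the Hessian of $h$ on $u^\perp$ is $H$.

It follows that $\int\det H\,du$ is the surface area of $\mathcal B_t$, and that $\int\tr H\,du=k\int h\,du$ (Schneider, 2014, Sections 2.5 and 5.3). Both quantities are monotone under inclusion of convex bodies. This proves (\ref{eq:curv}).

\medskip
\emph{Problem (I).} Here $q=1$. Multiply (\ref{eq:CS}) by the inequality $1\le C(M/m)^2\det\Sigma$ of Proposition~\ref{prop:moment}(a), raised to the power $\alpha/2$. Since $(1+\alpha)/2=d/(d+1)$,
$$\Phi\le CM^\alpha m^{k-\alpha}(\det\Sigma)^{d/(d+1)}=CM^\alpha t^{k-\alpha}(\det H)^{d/(d+1)}.$$
The equality uses $\Sigma=(t/m)H$ and $kd/(d+1)=k-\alpha$.

\medskip
\emph{Problem (II).} A tuple in $\mathcal L$ has two points at distance at least $\delta$. Markov's inequality, applied to the fourth and second moments of $|Y-Y'|$, and Proposition~\ref{prop:moment}(b) give
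$$q\le C\delta^{-4}(M/m)^2\det\Sigma\qquad\text{and}\qquad q\le C\delta^{-2}\tr\Sigma.$$
Raise these to the powers $\alpha/2$ and $1/(d+1)$, whose sum is $1/2$, and insert the product in (\ref{eq:CS}):
\begin{align*}
\Phi&\le CM^\alpha\delta^{-2d/(d+1)}\,m^{k-\alpha}(\det\Sigma)^{d/(d+1)}(\tr\Sigma)^{1/(d+1)}\\
&=CM^\alpha\delta^{-2d/(d+1)}\,t^{k-\alpha}(\det H)^{d/(d+1)}(\tr H)^{1/(d+1)}.
\end{align*}
The equality uses $(d^2+1)/(d+1)=d-\alpha=k-\alpha$.

\medskip
In both problems the unknown quantity $m$ has cancelled. By H\"older's inequality and (\ref{eq:curv}), $\int\Phi\,du\le CM^\alpha t^{k-\alpha}$ in (I), and the same bound times $\delta^{-2d/(d+1)}$ holds in (II). Finally,
$$\binom n{k+1}\int_0^1(1-t)^{n-k-1}t^{k-\alpha}\,dt\le Cn^\alpha,$$
and the theorem follows from (\ref{eq:BP}). $\blacksquare$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

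Amenta, N., Attali, D., and Devillers, O. (2012). A tight bound for the Delaunay triangulation of points on a polyhedron. \emph{Discrete \& Computational Geometry}, 48:19--38.

B\'ar\'any, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. \emph{Mathematische Annalen}, 285:671--699.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965.

Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

Ceyhan, E. (2009). Spatial clustering tests based on domination number of a new random digraph family. arXiv:0909.3034.

Ceyhan, E. and Priebe, C. E. (2005). The use of domination number of a random proximity catch digraph for testing spatial patterns of segregation and association. \emph{Statistics \& Probability Letters}, 73:37--50.

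Dwyer, R. A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. \emph{Discrete \& Computational Geometry}, 6:343--367.

Erickson, J. (2003). Nice point sets can have nasty Delaunay triangulations. \emph{Discrete \& Computational Geometry}, 30:109--132.

Huang, H., Slomka, B. A., and Werner, E. M. (2019). Ulam floating bodies. \emph{Journal of the London Mathematical Society}, 100:425--446.

Klee, V. (1980). On the complexity of $d$-dimensional Voronoi diagrams. \emph{Archiv der Mathematik}, 34:75--80.

Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Annals of Statistics}, 25:1998--2017.

Manukyan, A. and Ceyhan, E. (2016). Classification of imbalanced data with a geometric digraph family. \emph{Journal of Machine Learning Research}, 17(189):1--40.

Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs. Technical report, arXiv:1705.07600.

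Manukyan, A. and Ceyhan, E. (2020). Classification using proximity catch digraphs. \emph{Machine Learning}, 109:761--811.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184.

Miles, R. E. (1971). Isotropic random simplices. \emph{Advances in Applied Probability}, 3:353--382.

Priebe, C. E., DeVinney, J. G., and Marchette, D. J. (2001). On the distribution of the domination number for random class cover catch digraphs. \emph{Statistics \& Probability Letters}, 55:239--246.

Priebe, C. E., Marchette, D. J., DeVinney, J. G., and Socolinsky, D. A. (2003). Classification using class cover catch digraphs. \emph{Journal of Classification}, 20:3--23.

Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press.

Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer.

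Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Computational Geometry}, 5:115--116.

Z\"ahle, M. (1990). A kinematic formula and moment measures of random sets. \emph{Mathematische Nachrichten}, 149:325--340.

\endgroup

\end{document}
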